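\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mm}{\operatorname{mmse}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\emph{\underline{#1}}\par\smallskip\noindent}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\title{A sliced replica symmetry breaking formula\\ for every Gaussian Hamiltonian on a finite set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}\medskip

We cut an arbitrary Gaussian Hamiltonian on a finite set, with variances at most $R^2$, into $K$ independent slices. The energy of each slice is bounded by an annealed calculation organized along Parisi's hierarchy. This produces a variational formula built from entropies and overlaps, with no Gaussian integral in it. At inverse temperature $\beta$, the formula exceeds $\beta^{-1}\E\log Z$ by at most $\beta R^2/\sqrt{8\pi K}$. At zero temperature, it gives the expected maximum of a centered process within a factor $1+O(K^{-1/4})$. This is a majorizing measure theorem with asymptotic constant one. At positive temperature we also obtain a dual formula with $r$ levels of symmetry breaking and at most $r^2$ replicas per slice, at an additional error $\beta R^2/r$.

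We then show that the continuation in the number of replicas is unique for sliced disorder. Suppose that a Hamiltonian is a sum of $K$ independent slices whose joint Laplace transforms at any $L$ configurations agree with the Gaussian ones on the exponential scale. As $K,L\to\infty$, the moments $\E Z^a$, $0\le a\le1$, also agree on that scale. This fails for every fixed $K$. No constant depends on the dimension or on the number of configurations, so the results cover bilinear models over arbitrary finite sets.

\bigskip\noindent{\bf Index Terms: Gaussian processes; Replica symmetry breaking; Majorizing measures; Interpolation}.

\section{Introduction}

The replica method has two ingredients. One is an annealed average over finitely many copies of a system. The other is Parisi's hierarchical replica symmetry breaking (rsb) ansatz \cite{Par79}. Both make sense for any Gaussian Hamiltonian. The passage from them to the quenched free energy is the uncontrolled step, and its difficulties have long been known \cite{HemPal79}.

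Stojnic \cite{Sto23} proposed to justify the method \emph{generically}, for all models at once. He carried out the replica calculation for the bilinear Hamiltonian over two arbitrary sets and matched it with his stationarized fully lifted interpolation \cite{Sto23b}. The identification with the free energy is made there under the assumptions of that interpolation framework. We ask whether annealed averages and a Parisi hierarchy suffice when nothing is assumed about the model.

Two lines of work bear on this question. The first gives exact answers for structured models. It begins with the proof of the Parisi formula \cite{Gue03,Tal06} and of ultrametricity \cite{Pan13}. It now includes non-convex multi-species, vector and Hopfield models \cite{CIM26,CM26,BM26,CHI26,Hop26,CCM26}. These results concern product or spherical configuration spaces with mean-field covariances.

The second line treats every Gaussian process but loses a constant factor. Its central result is Talagrand's majorizing measure theorem \cite{Tal87,TalBook}. Information-theoretic forms are due to Liu \cite{Liu25} and Zadik \cite{Zad26}, and positive temperature forms to Liu \cite{Liu26} and Chu and Raginsky \cite{ChuRag26}. The last paper relates such bounds to the Parisi formula up to multiplicative constants. The associated subgaussian comparison theorems also lose a constant \cite{vH25,Inf26}. Exact identities, such as the area identity in \cite{Zad26}, still contain a Gaussian average.

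We obtain asymptotic exactness in the generality of the second line. The main point is to apply the rsb scheme to each of $K$ thin slices of the disorder, with a new hierarchy for every slice. For every Gaussian Hamiltonian on a finite set, with variances at most $R^2$, we prove the following.
\begin{itemize}
\item The resulting bound is within $\beta R^2/\sqrt{8\pi K}$ of the free energy (Theorem \ref{thm:pos}).
\item For the expected maximum of a centered process, its relative error is $O(K^{-1/4})$ (Theorem \ref{thm:zero}).
\item At positive temperature it has a dual form with a bounded number of replicas (Theorem \ref{thm:dual}).
\item Among Hamiltonians made of many independent slices, Gaussian annealed averages for finitely many replicas, taken configuration by configuration and at variable temperatures, determine $\E Z^a$ for $0\le a\le 1$ on the exponential scale (Theorem \ref{thm:cont}).
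\end{itemize}
The order parameters are probability measures on configurations and auxiliary variables. We do not reduce them to a few scalars, and we do not prove the particular stationarity prescription of \cite{Sto23}.

Several ideas below come from earlier work. The annealed bound of Section \ref{sec:model} is a relative of chained mutual information \cite{AAV18,Liu25}. Gaussian channels were used to bound Gaussian suprema from below in \cite{Zad26}. The martingale expression in Theorem \ref{thm:int} is of the type found in \cite{AufChe15,Mou23}. Cutting a Gaussian field into finitely many levels is the basis of \cite{Kis15}, and sums of Gaussians with limited independence appear in \cite{Kan11}. The new mechanism is Theorem \ref{thm:int}, in which a single Brownian motion absorbs the $K$ slices one after another.

\section{General Gaussian model}\label{sec:model}

\subsection{Mathematical description}

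Let $\Sigma$ be a finite set, and let $\phi_\sigma\in\R^d$ satisfy $|\phi_\sigma|\le R$ for $\sigma\in\Sigma$, where $R>0$. For $v\in\R^d$, write $[v]$ for the function $\sigma\mapsto\ip{v}{\phi_\sigma}$. Our Hamiltonian is $G=[g]$, where $g$ is a standard Gaussian vector. Every centered Gaussian process on $\Sigma$ has this form. Fix also a deterministic field $c\in\R^\Sigma$. For $h\in\R^\Sigma$ set
\begin{equation}
Z(h)=\sum_{\sigma}e^{\beta(h(\sigma)+c(\sigma))},\qquad f(h)=\frac1\beta\log Z(h),\qquad F=\E f(G).
\end{equation}
For $\beta=\infty$, put $f(h)=\max(h+c)$ and $1/\beta=0$. For a signed measure $\lambda$ on $\Sigma$, write $h(\lambda)=\sum_\sigma\lambda(\sigma)h(\sigma)$ and $\phi_\lambda=\sum_\sigma\lambda(\sigma)\phi_\sigma$.

The bilinear model of \cite{Sto23} has $\Sigma=\mathcal X\times\mathcal Y$, where $\mathcal X\subset\R^n$ and $\mathcal Y$ are finite sets of unit vectors. There $\phi_{({\bf x},{\bf y})}={\bf y}{\bf x}^T$, $R=1$ and $\beta=\bar\beta\sqrt n$, and the normalized free energy is $F/\sqrt n$.

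We write $S$, $I$ and $D$ for entropy, mutual information and relative entropy. Conditional entropies and informations are averaged over the conditioning. We put
\[
\mm(y|\cH)=\E\,|y-\E[y|\cH]|^2 .
\]
All $\sigma$-fields are generated, up to null sets, by random variables with values in Polish spaces. Probability spaces may be enlarged freely.

Two standard inequalities will be used often. The first is the entropy inequality
\begin{equation}\label{eq:dv}
\E_{P'}\varphi\le D(P'\|P)+\log\E_Pe^{\varphi},
\end{equation}
with equality for $dP'\propto e^\varphi dP$. The second is its special case, the Gibbs inequality. If $h$ is integrable and $\cH$-measurable and $\sigma$ is a random configuration, then
\begin{equation}\label{eq:gibbs}
\E[h(\sigma)+c(\sigma)]+S(\sigma|\cH)/\beta\le\E f(h).
\end{equation}
Equality holds if, given $\cH$, the configuration is a Gibbs sample for $h$ (a maximizer if $\beta=\infty$).

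\subsection{A replica approach to a sliced Hamiltonian}

Fix $K\ge1$ and write $G=G_1+\dots+G_K$, where $G_k=[g_k]/\sqrt K$ and the $g_k$ are independent standard Gaussian vectors. A replica calculation starts from the annealed identity
\begin{equation}\label{eq:ann}
\log\E e^{G_k(\lambda)}=\frac{|\phi_\lambda|^2}{2K}.
\end{equation}
Together with (\ref{eq:dv}), it bounds the energy $\E G_k(\sigma)$ of any random configuration by $I(G_k;\sigma)/m+mR^2/(2K)$, for every $m>0$. This is a one-level bound of the kind that solves the random energy model. We now allow any number of levels.

\subsubsection{An $r$-rsb scheme for one slice}

A \emph{ladder} on $[a,b]$ from $\cH_0$ to $\cH_r$ consists of numbers $0\le a=m_0\le m_1\le\dots\le m_r=b<\infty$, with $m_1>0$, and $\sigma$-fields $\cH_0\subset\dots\subset\cH_r$. Its \emph{cost} for a random variable $U$ and a random vector $y$ is
\begin{equation}\label{eq:cost}
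C(U,y)=\sum_{j=1}^r\left(\frac{I(U;\cH_j|\cH_{j-1})}{m_j}+\frac{m_j-m_{j-1}}{2K}\,\mm(y|\cH_{j-1})\right).
\end{equation}
Costs add when ladders are concatenated. Throughout, we use the weights
\[
w_j=\frac1{m_j}-\frac1{m_{j+1}},\qquad \frac1{m_{r+1}}=0,\qquad\text{so that}\quad \sum_{j\ge i}w_j=\frac1{m_i}.
\]

Given a random configuration $\sigma$, call a ladder \emph{complete} if $a=0$, $b\le\beta$ and $\sigma$ is $\cH_r$-measurable. Let $q_j=\E|\E[\phi_\sigma|\cH_j]|^2$. This is the mean overlap of two replicas drawn independently given $\cH_j$. For a complete ladder, summation by parts gives
\begin{equation}\label{eq:parisi}
C(U,\phi_\sigma)=\sum_{j=1}^r\left(\frac{I(U;\cH_j|\cH_{j-1})}{m_j}+\frac{m_j(q_j-q_{j-1})}{2K}\right).
\end{equation}
Here $\cH_j$ plays the role of the state at level $j$, and $m_j/\beta$ that of Parisi's parameter.

Let $\cP(U,\sigma)$ be the infimum of (\ref{eq:parisi}) over complete ladders with trivial $\cH_0$, on all extensions of the probability space. It depends only on the law of $(U,\sigma)$. If $U'$ takes finitely many values, let $\cP(U,\sigma|U')$ be the average of $\cP$ over the conditional laws given $U'$. It is at most the cost of any complete ladder whose $\cH_0$ is generated by $U'$.

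\begin{lemma}\label{lem:ann}
Let $H\in\R^\Sigma$ and $\sigma\in\Sigma$ be random. Take a ladder on $[a,b]$, $a>0$, such that $\cH_0$ is trivial and $\sigma$ is $\cH_r$-measurable. Let $P$ be a law on $\R^\Sigma$ with $D(\Law H\|P)<\infty$ and
\[
K\log\int e^{h(\lambda)}P(dh)\le\tfrac12|\phi_\lambda|^2+\rho\qquad\text{whenever }\|\lambda\|_1\le2b .
\]
Then
\begin{equation}\label{eq:lem1}
\E H(\sigma)\le C(H,\phi_\sigma)+\frac{a}{2K}\E|\phi_\sigma|^2+\frac1a\left(D(\Law H\|P)+\frac\rho K\right).
\end{equation}
In particular, if $K\log\E e^{H(\lambda)}\le|\phi_\lambda|^2/2$ for all $\lambda$, then $\E H(\sigma)\le\cP(H,\sigma)$.
\end{lemma}

\begin{proof}
Let $\nu_j$ be the conditional law of $\sigma$ given $\cH_j$, and put $\nu_{-1}=0$ and $q_{-1}=0$. Define
\[
\lambda_j=\sum_{i=0}^jm_i(\nu_i-\nu_{i-1})=m_j\nu_j-\sum_{i=1}^j(m_i-m_{i-1})\nu_{i-1}.
\]
Then $\lambda_j$ is $\cH_j$-measurable, $\|\lambda_j\|_1\le2b$, and $\sum_{j=0}^rw_j\lambda_j=\nu_r=\delta_\sigma$. Apply (\ref{eq:dv}) conditionally on $\cH_j$ and use the orthogonality of martingale increments:
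\[
\E H(\lambda_j)\le I(H;\cH_j)+D(\Law H\|P)+\frac\rho K+\frac1{2K}\sum_{i=0}^jm_i^2(q_i-q_{i-1}).
\]
Multiply by $w_j$ and sum over $0\le j\le r$. This gives (\ref{eq:lem1}), because
\[
\sum_{i=0}^rm_i(q_i-q_{i-1})=aq_r+\sum_{j=1}^r(m_j-m_{j-1})(q_r-q_{j-1}).
\]
For the last claim, take $P=\Law H$ and any complete ladder. Replace $m_0=0$ by $a\in(0,m_1]$ and let $a\to0$.
\end{proof}

\subsubsection{The sliced rsb functional}

Write $U_{<k}=(U_1,\dots,U_{k-1})$ and define
\begin{equation}\label{eq:FK}
F_K=\sup\left\{\E c(\sigma)+\frac1\beta S(\sigma|U_1,\dots,U_K)+\sum_{k=1}^K\cP(U_k,\sigma|U_{<k})\right\}.
\end{equation}
The supremum is over all joint laws of a configuration $\sigma$ and finitely valued variables $U_1,\dots,U_K$. The $U_k$ are labels only. The Hamiltonian enters through the overlaps $q_j$ and nowhere else.

Take for $U_k$ the conditional expectation of $G_k$ given a finitely valued function of $g_k$, and let $\sigma$ be a Gibbs sample for $\sum_kU_k$. By (\ref{eq:ann}) and Jensen's inequality, the last claim of Lemma \ref{lem:ann} applies to $U_k$ conditionally on $U_{<k}$. The equality case of (\ref{eq:gibbs}) then gives $\E f(\sum_kU_k)\le F_K$. Refining the discretization, so that $U_k\to G_k$ in $L^1$, we obtain the following.

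\begin{observation}\label{obs:lower}
For every $K\ge1$ and $\beta\in(0,\infty]$, we have $F\le F_K$.
\end{observation}

\section{Sliced interpolation}\label{sec:int}

For the reverse inequality, we must turn arbitrary labels $U_1,\dots,U_K$ into a Gaussian vector that is well correlated with $\phi_\sigma$. We use the innovation theorem and the entropy formula for a Gaussian channel with feedback; see \cite[Chapters 7 and 16]{LipShi} and \cite{KZZ71}.

Let $W$ be a Brownian motion for a filtration $(\cF_t)$, let $v$ be bounded and progressively measurable, and put $Y_t=W_t+\int_0^tv_s\,ds$. For $\cG\subset\cF_0$, let $\mathcal Y_t$ be generated by $\cG$ and $Y|_{[0,t]}$, and put $\hat v_t=\E[v_t|\mathcal Y_t]$. Then $Y_t-\int_0^t\hat v_s\,ds$ is a $(\mathcal Y_t)$-Brownian motion, and
\begin{equation}\label{eq:gir}
\E\,D\big(\Law(Y|_{[0,t]}\,|\,\cG)\,\big\|\,\text{Wiener measure}\big)=\frac12\int_0^t\E|\hat v_s|^2ds .
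\end{equation}
Let $U$ be $\cF_0$-measurable. Subtracting (\ref{eq:gir}) from the same formula for $\cG\vee U$ gives
\begin{equation}\label{eq:info}
I(U;\mathcal Y_{t'}|\mathcal Y_t)\le\frac12\int_t^{t'}\E|v_s-\hat v_s|^2ds,\qquad t\le t'.
\end{equation}

Let $\Pi(s)$ be a Poisson variable of mean $s$, and put
\[
\kappa(T)=\frac1K\sum_{k=1}^K\mathbb P(\Pi(KT)<k)=\frac1K\,\E(K-\Pi(KT))_+ .
\]
Stirling's bound and the Chernoff bound give
\begin{equation}\label{eq:kappa}
\kappa(1)=\frac{e^{-K}K^K}{K!}\le\frac1{\sqrt{2\pi K}},\qquad \kappa(1+\delta)\le e^{-K\delta^2/4}\quad(0<\delta\le1).
\end{equation}

\begin{theorem}\label{thm:int}
Let $0\le a<b<\infty$ and $T>0$. Let $\cG_0\subset\dots\subset\cG_K$ be $\sigma$-fields, and let $U_k$ be $\cG_k$-measurable. Let $\tau$ take finitely many values, and let $y\in\R^d$ be a function of $\tau$. Then there exist
\begin{itemize}
\item a filtration $(\cF_t)_{t\le T}$ with $\cF_0=\cG_0$, and an $(\cF_t)$-Brownian motion $W$ in $\R^d$;
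\item $\sigma$-fields $\cG'_0\subset\dots\subset\cG'_K$ with $\cG'_k\supset\cG_k\vee\tau$,
\end{itemize}
with the following property. For every $\varepsilon>0$ there are ladders on $[a,b]$ from $\cG_{k-1}$ to $\cG'_{k-1}$, $1\le k\le K$, whose costs satisfy
\begin{equation}\label{eq:int}
\sum_{k=1}^KC_k(U_k,y)+\frac{S(\tau|\cG_K)}b\le\E\ip{W_T}{y}+\frac{S(\tau|\cF_T)}b-\frac a2\int_0^T\mm(y|\cF_t)\,dt+\frac{b\,\kappa(T)}2\mm(y|\cG_0)+\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
The proof has four steps.

\step{1) Choosing the Parisi parameters}
For $t\in[0,T]$ put
\[
\mu_k(t)=a+(b-a)\,\mathbb P\big(\Pi(K(T-t))<k\big)\quad(0\le k\le K),\qquad \mu_{K+1}(t)=b .
\]
Then $\mu_0=a$. For $1\le k\le K$, the function $\mu_k$ is positive and increasing, $\mu_k(T)=b$, and
\begin{equation}\label{eq:mu}
\mu_k'=K(\mu_k-\mu_{k-1}),\qquad \frac1K\sum_{k=1}^K(\mu_k(0)-a)\le b\,\kappa(T).
\end{equation}

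\step{2) Constructing the Brownian motion}
Let $W^{K+1}$ be a Brownian motion independent of $\cG_{K+1}:=\cG_K\vee\tau$. Let $\cF_t^{K+1}$ be generated by $\cG_{K+1}$ and $W^{K+1}|_{[0,t]}$. For $k=K+1,K,\dots,1$ define in turn
\[
Y^k_t=W^k_t+\int_0^t\mu_kM^k\,ds,\qquad \cF^{k-1}_t=\cG_{k-1}\vee Y^k|_{[0,t]},\qquad W_t^{k-1}=Y^k_t-\int_0^t\mu_kM^{k-1}ds,
\]
where $M^k_t$ is a progressively measurable version of $\E[y|\cF^k_t]$. Since $Y^k$ is adapted to $\cF^k$, we have $\cF^{k-1}_t\subset\cF^k_t$. Hence $\E[M_t^k|\cF_t^{k-1}]=M_t^{k-1}$, and $W^{k-1}$ is an $\cF^{k-1}$-Brownian motion by the innovation theorem.

Set $W=W^0$, $\cF=\cF^0$ and $\cG'_k=\cF^k_T\vee\tau$. Write $e_k(t)=\mm(y|\cF^k_t)$. Then $e_{K+1}=0$ and
\[
\E\ip{M^k_t-M^{k-1}_t}{y}=\E|M^k_t-M^{k-1}_t|^2=e_{k-1}(t)-e_k(t).
\]
Since $\E\ip{W_T^{K+1}}{y}=0$, it follows that
\begin{equation}\label{eq:corr}
\E\ip{W_T}{y}=\int_0^T\Big(\sum_{k=1}^K\mu_k(e_{k-1}-e_k)+b\,e_K\Big)dt .
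\end{equation}

\step{3) Constructing the ladders}
Take a partition $0=t_0<\dots<t_{r-1}=T$. For slice $k$, use $\cH_0=\cG_{k-1}$, then $m_j=\mu_k(t_j)$ and $\cH_j=\cF^{k-1}_{t_j}$ for $1\le j<r$, and finally $m_r=b$ and $\cH_r=\cG'_{k-1}$. By (\ref{eq:info}) and the monotonicity of $\mu_k$, for $j<r$,
\[
\frac{I(U_k;\cH_j|\cH_{j-1})}{m_j}\le\frac12\int_{t_{j-1}}^{t_j}\mu_k(e_{k-1}-e_k)\,dt .
\]
For the last level, $\cF_T^{k-1}\vee U_k\subset\cF^k_T$ gives
\[
I(U_k;\tau|\cF_T^{k-1})\le S(\tau|\cF_T^{k-1})-S(\tau|\cF^k_T).
\]
The function $e_{k-1}$ is monotone. As the mesh tends to zero, the $\mm$ terms of (\ref{eq:cost}) therefore converge to
\[
\frac1{2K}\Big((\mu_k(0)-a)\,e_{k-1}(0)+\int_0^T\mu_k'\,e_{k-1}\,dt\Big).
\]
Use (\ref{eq:mu}) and $e_{k-1}(0)\le e_0(0)$. For a fine enough partition,
\begin{multline}\label{eq:sumC}
\sum_{k=1}^KC_k\le\frac12\int_0^T\sum_{k=1}^K\big(\mu_k(e_{k-1}-e_k)+(\mu_k-\mu_{k-1})e_{k-1}\big)dt\\
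+\frac{S(\tau|\cF_T)-S(\tau|\cF^K_T)}b+\frac{b\,\kappa(T)}2e_0(0)+\varepsilon .
\end{multline}

\step{4) Summing over the slices}
Summation by parts gives
\[
\sum_{k=1}^K(\mu_k-\mu_{k-1})e_{k-1}=\sum_{k=1}^K\mu_k(e_{k-1}-e_k)+\mu_Ke_K-ae_0 .
\]
Applying (\ref{eq:info}) to $Y^{K+1}$ and $\tau$ gives
\[
S(\tau|\cG_K)-S(\tau|\cF^K_T)\le\frac{b^2}2\int_0^Te_K\,dt .
\]
Insert both into (\ref{eq:sumC}). The two extra terms in $e_K$ have total coefficient $(\mu_K+b)/2\le b$. Comparison with (\ref{eq:corr}) proves (\ref{eq:int}).
\end{proof}

\subsection{Matching the rsb bound at positive temperature}

\begin{theorem}\label{thm:pos}
For every Gaussian Hamiltonian as in Section \ref{sec:model}, every $\beta<\infty$ and every $K\ge1$,
\[
0\le F_K-F\le\frac{\beta R^2}{\sqrt{8\pi K}} .
\]
\end{theorem}

\begin{proof}
The first inequality is Observation \ref{obs:lower}. For the second, take any $(U_1,\dots,U_K,\sigma)$. Apply Theorem \ref{thm:int} with $[a,b]=[0,\beta]$, $T=1$, $\tau=\sigma$, $y=\phi_\sigma$, and $\cG_k$ generated by $U_1,\dots,U_k$. The ladders are complete, and $[W_1]$ has the law of $G$. By (\ref{eq:gibbs}) and (\ref{eq:kappa}),
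\begin{equation}\label{eq:match}
\E c(\sigma)+\frac{S(\sigma|\cG_K)}\beta+\sum_{k=1}^KC_k(U_k,\phi_\sigma)\le F+\frac{\beta R^2}{\sqrt{8\pi K}}+\varepsilon .
\end{equation}
Since $\cP(U_k,\sigma|U_{<k})\le C_k$, the claim follows.
\end{proof}

The proof also describes the Gibbs measure. In the cavity form of Parisi's theory \cite{MPV86}, a weak Gaussian field seen from a state at level $j$ is shifted by the increments of magnetization along the ancestry of that state. Each increment is weighted by its Parisi parameter. This description holds, on average over the slices, in every Gaussian model.

\begin{corollary}\label{cor:cavity}
Let $\beta<\infty$, and let $\sigma$ be a Gibbs sample for $G=K^{-1/2}\sum_k[g_k]$. For each $k$ there is a complete ladder, with $\cH_0$ generated by $g_{<k}$, such that the following holds. Suppressing the dependence on $k$, put $M_j=\E[\phi_\sigma|\cH_j]$ and $v_j=K^{-1/2}\sum_{i=1}^jm_i(M_i-M_{i-1})$. Then
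\[
\sum_{k=1}^K\sum_{j=1}^rw_j\,\E\,D\big(\Law(g_k|\cH_j)\,\big\|\,\mathcal N(v_j,\mathrm{Id})\big)\le\frac{\beta R^2}{\sqrt K}.
\]
\end{corollary}

\begin{proof}
Use the ladders of (\ref{eq:match}) with $U_k=g_k$; that inequality did not require finitely valued labels. The mean relative entropy at level $j$ equals $I(g_k;\cH_j)-\E\ip{g_k}{v_j}+\frac12\E|v_j|^2$. Since $g_k$ is independent of $\cH_0$, the inner sum equals $C_k(g_k,\phi_\sigma)-\E G_k(\sigma)$. Now subtract $F=\E[G(\sigma)+c(\sigma)]+S(\sigma|\cG_K)/\beta$ from (\ref{eq:match}).
\end{proof}

\subsection{Matching the rsb bound in the ground state}

The error in Theorem \ref{thm:pos} grows with $\beta$, and a general process has structure at arbitrarily many scales. We therefore apply Theorem \ref{thm:int} on consecutive long ranges of the Parisi parameter. The majorizing measure theorem controls the losses between ranges.

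\begin{theorem}\label{thm:zero}
There is a universal constant $A$ with the following property. Let $\beta=\infty$ and $\omega=\E\max_\sigma G(\sigma)$. For every Gaussian Hamiltonian as in Section \ref{sec:model} and every $K\ge1$,
\[
0\le F_K-F\le AK^{-1/4}\omega .
\]
In particular, for $c=0$ we have $\omega\le F_K\le(1+AK^{-1/4})\,\omega$.
\end{theorem}

\begin{proof}
By Observation \ref{obs:lower}, only the upper bound is needed. Fix $(U_1,\dots,U_K,\sigma)$ and put $\delta=K^{-1/4}$.

\step{1) Coarse descriptions of the configuration}
The majorizing measure theorem \cite[Theorem 2.10.1]{TalBook} gives nested partitions $\mathcal A_n$ of the set $\{\phi_\sigma\}$, with $|\mathcal A_0|=1$ and $|\mathcal A_n|\le2^{2^n}$, such that
\[
\max_\sigma\sum_{n\ge0}2^{n/2}\Delta_n(\sigma)\le A_1\omega .
\]
Here $\Delta_n(\sigma)$ is the diameter of the cell containing $\phi_\sigma$, and $A_1$ is universal.

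Put $\theta_n=2^{n/2}/\Delta_n(\sigma)\in(0,\infty]$. For $m>0$, let $n(m)$ be the first $n$ with $m\le\theta_n$. Let $\tau(m)$ record $n(m)$ and the cell of $\mathcal A_{n(m)}$ containing $\phi_\sigma$. If $m\le m'$, then $\tau(m)$ is a function of $\tau(m')$. It is constant for $m\le\theta_0$, and it determines $\phi_\sigma$ for all large $m$.

Give each cell of $\mathcal A_n$, $n\ge1$, the weight $2^{-n-2^n}$. These weights sum to at most one, so
\[
S(\tau(m))\le2\,\E\big[2^{n(m)}{\bf 1}_{n(m)\ge1}\big],\qquad \mm(\phi_\sigma|\tau(m))\le\E\Delta_{n(m)}^2 .
\]
Integrate over the intervals $(\theta_{n-1},\theta_n]$, with $\theta_{-1}=0$. The first bound, divided by $m^2$, contributes at most $2^{n+1}/\theta_{n-1}=4\cdot2^{(n-1)/2}\Delta_{n-1}$ for $n\ge1$. The second contributes at most $2^{n/2}\Delta_n$. Hence
\begin{equation}\label{eq:mmt}
\int_0^\infty\left(\frac{S(\tau(m))}{m}+m\,\mm(\phi_\sigma|\tau(m))\right)\frac{dm}m\le5A_1\omega .
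\end{equation}

\step{2) Choosing the ranges}
Let $B=e^{K\delta^2/4}$ and $b_i=sB^i$ for $i\in\mathbb Z$, where $s\in[1,B)$. Write $\tau_i=\tau(b_i)$, $y_i=\E[\phi_\sigma|\tau_i]$ and $d_i=\mm(\phi_\sigma|\tau_i)$. Averaging over $\log s$ and using (\ref{eq:mmt}), we find $s$ such that
\begin{equation}\label{eq:E}
\mathcal E:=\sum_i\left(\frac{S(\tau_i)}{b_i}+b_id_i\right)\le\frac{5A_1\omega}{\log B}=20A_1\delta^2\omega .
\end{equation}
Shift the index so that $\tau_0$ is constant, and choose $p\ge1$ so that $\tau_p$ determines $\phi_\sigma$.

\step{3) Concatenating the ladders}
Start with $\cG_k$ generated by $U_1,\dots,U_k$. On $[0,b_0]$, use one-step ladders that reveal nothing. Their total cost is at most $b_0d_0/2$.

For $i=1,\dots,p$, apply Theorem \ref{thm:int} on $[b_{i-1},b_i]$ with $T=1+\delta$, $\tau=\tau_i$ and $y=\sqrt{1+\delta}\,y_i$. The fields $\cG'_k$ from one round serve as the fields $\cG_k$ in the next. In round $i$, the variable $\tau_{i-1}$ is $\cG_0$-measurable. Thus $\gamma_i:=W_T/\sqrt T$ is a standard Gaussian vector independent of $\tau_{i-1}$. Also, by (\ref{eq:kappa}),
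\[
\tfrac12b_i\,\kappa(T)\mm(y|\cG_0)\le b_iB^{-1}d_{i-1}=b_{i-1}d_{i-1}.
\]
For every $\sigma$-field $\cH$, the triangle inequality in $L^2$ gives
\[
\mm(\phi_\sigma|\cH)\le(1+\delta)\mm(y_i|\cH)+2d_i/\delta .
\]
So replacing $y$ by $\phi_\sigma$ raises the total cost of round $i$ by at most $b_id_i/\delta$.

After round $p$, add one level that reveals $\sigma$ at an arbitrarily large parameter. Its cost is arbitrarily small, since $\phi_\sigma$ is already known. The concatenated ladders are complete, and
\begin{equation}\label{eq:blocks}
\sum_{k=1}^K\cP(U_k,\sigma|U_{<k})\le(1+\delta)\sum_{i=1}^p\E\ip{\gamma_i}{y_i}+\frac{3\mathcal E}\delta .
\end{equation}

\step{4) Merging the Gaussian vectors}
We couple a single standard Gaussian vector $g$ with $\tau_0,\tau_1,\dots$ in turn. Talagrand's transportation inequality \cite{Tal96} states that $W_2^2(\nu,\mathcal N(0,\mathrm{Id}))\le2D(\nu\|\mathcal N(0,\mathrm{Id}))$. Suppose that $(g,\tau_{i-1})$ has been constructed, and apply this inequality conditionally on $\tau_{i-1}$. We obtain a standard Gaussian vector $g'$, independent of $\tau_{i-1}$, with
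\[
\E|g-g'|^2\le2I(g;\tau_{i-1})\le2S(\tau_{i-1}).
\]
Draw $\tau_i$ so that $(g',\tau_{i-1},\tau_i)$ has the law of $(\gamma_i,\tau_{i-1},\tau_i)$. By the Cauchy--Schwarz inequality,
\[
\E\ip{g}{y_i-y_{i-1}}\ge\E\ip{\gamma_i}{y_i}-\sqrt{2S(\tau_{i-1})d_{i-1}} .
\]
Finally, draw $\sigma$ from its conditional law given $\tau_p$. The square roots sum to at most $\mathcal E$, so $\sum_i\E\ip{\gamma_i}{y_i}\le\E\ip{g}{\phi_\sigma}+\mathcal E$. By (\ref{eq:blocks}), the expression in (\ref{eq:FK}) is at most
\[
\E\big[(1+\delta)\ip{g}{\phi_\sigma}+c(\sigma)\big]+\frac{5\mathcal E}\delta\le F+\delta\omega+\frac{5\mathcal E}\delta .
\]
Now (\ref{eq:E}) proves the theorem with $A=1+100A_1$.
\end{proof}

\subsection{A formula with finitely many replicas}

Let $\beta<\infty$. We now remove the labels and the abstract $\sigma$-fields from (\ref{eq:FK}). What remains is a nested functional of the shape used in \cite{Sto23}, with finite sums over replicas in place of Gaussian averages.

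Fix $r\ge1$ and $m_j=\beta j/r$. Consider arrays $z=(z_1,\dots,z_r)$ with $z_j\in\Sigma^r$ for $j<r$ and $z_r=\sigma\in\Sigma$. Such an array contains at most $r^2$ replicas. Let $\bar\phi(z_j)$ be the mean of the $r$ vectors indexed by $z_j$, and put
\[
\ell(z)=\frac\beta{2Kr}\Big(|\phi_\sigma|^2+\sum_{j=1}^{r-1}|\phi_\sigma-\bar\phi(z_j)|^2\Big).
\]
This is a linear function of the overlap matrix of the replicas. For a fully supported law $Q$ on arrays and $u\in\R^\Sigma$, define
\[
X_r=u(\sigma)-\ell(z),\qquad X_{j-1}=\frac1{m_j}\log\E_Q\big[e^{m_jX_j}\,\big|\,z_1,\dots,z_{j-1}\big],\qquad \psi_Q(u)=X_0 .
\]
Finally, set
\begin{equation}\label{eq:dual}
F_{K,r}=\inf_{Q_1}\sup_{u_1}\cdots\inf_{Q_K}\sup_{u_K}\Big\{f(u_1+\dots+u_K)-\sum_{k=1}^K\psi_{Q_k}(u_k)\Big\}.
\end{equation}
For $K=r=1$, this is the annealed free energy.

\begin{theorem}\label{thm:dual}
For every Gaussian Hamiltonian as in Section \ref{sec:model}, every $\beta<\infty$ and all $K,r\ge1$,
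\[
0\le F_{K,r}-F\le\beta R^2\left(\frac1{\sqrt{8\pi K}}+\frac1r\right).
\]
\end{theorem}

\begin{proof}
Put $\Psi_0=f$ and $\Psi_{k+1}(h)=\inf_Q\sup_u\{\Psi_k(h+u)-\psi_Q(u)\}$. Then $F_{K,r}=\Psi_K(0)$. Let $Q_{\le j}$ be the marginal of $Q$ on $z_{\le j}=(z_1,\dots,z_j)$. Iterating (\ref{eq:dv}) and using the chain rule gives
\begin{equation}\label{eq:psivar}
\psi_Q(u)=\max_{Q'}\Big\{\E_{Q'}[u(\sigma)-\ell(z)]-\sum_{j=1}^rw_jD(Q'_{\le j}\|Q_{\le j})\Big\}.
\end{equation}

\step{1) The lower bound}
Given $G_1$, draw $z$ from the maximizer in (\ref{eq:psivar}) for $u=G_1$. Consider the complete ladder with $\cH_j$ generated by $z_{\le j}$. The $j$-th relative entropy has mean at least $I(G_1;\cH_j)$, and $\E\ell(z)$ dominates the $\mm$ terms of (\ref{eq:cost}). By Lemma \ref{lem:ann},
\[
\E\psi_Q(G_1)\le\E G_1(\sigma)-C(G_1,\phi_\sigma)\le0 .
\]
Thus $\Psi_{k+1}(h)\ge\E\Psi_k(h+G_1)$, and $F_{K,r}\ge F$.

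\step{2) Replacing a ladder by replicas}
Take a pair $(U,\sigma)$ and any complete ladder with trivial $\cH_0$. Let $\cH(t)$ be its last $\sigma$-field whose parameter is at most $t$. Its cost is
\[
C=\int_0^\infty\left(\frac{I(U;\cH(t))}{t^2}+\frac{\mm(\phi_\sigma|\cH(t))}{2K}\right)dt .
\]
For $j<r$, let $z_j$ consist of $r$ fresh independent samples from the conditional law of $\sigma$ given $\cH(\beta j/r)$. Let $z_r=\sigma$. Then $I(U;z_{\le j})\le I(U;\cH(\beta j/r))$ for $j\le r$, and for $j<r$,
\[
\E|\phi_\sigma-\bar\phi(z_j)|^2=(1+1/r)\mm(\phi_\sigma|\cH(\beta j/r)).
\]
The information increases with $t$ and the $\mm$ decreases. Comparing sums with integrals gives
\begin{equation}\label{eq:round}
\E\ell(z)+\sum_{j=1}^rw_jI(U;z_{\le j})\le C+\frac{\beta R^2}{Kr}.
\end{equation}

\step{3) The upper bound}
For a law $\pi$ on $\Sigma$, put
\[
\Gamma_0(\pi)=c(\pi)+S(\pi)/\beta,\qquad\Gamma_{k+1}(\pi)=\sup\{\cP(U,\sigma)+\E\Gamma_k(\pi_U)\}.
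\]
Here $\sigma$ has law $\pi$, the variable $U$ is finitely valued, and $\pi_U=\Law(\sigma|U)$. These functions are bounded, and $F_K=\sup_\pi\Gamma_K(\pi)$. We show by induction that
\begin{equation}\label{eq:ind}
\Psi_k(h)\le\sup_\pi\{h(\pi)+\Gamma_k(\pi)\}+\frac{k\beta R^2}{Kr}.
\end{equation}
For $k=0$ this is the Gibbs variational principle.

Let $e_Q(\pi)$ be the minimum of $\E_{Q'}\ell+\sum_jw_jD(Q'_{\le j}\|Q_{\le j})$ over the laws $Q'$ under which $\sigma$ has law $\pi$. By (\ref{eq:psivar}), $u(\pi)-\psi_Q(u)\le e_Q(\pi)$. Thus (\ref{eq:ind}) implies
\[
\Psi_{k+1}(h)\le\inf_Q\sup_\pi\{h(\pi)+\Gamma_k(\pi)+e_Q(\pi)\}+\frac{k\beta R^2}{Kr}.
\]
Restrict $Q$ to the compact convex set of laws that dominate $\varepsilon$ times the uniform law. On this set, $e_Q(\pi)$ is continuous and convex in $Q$. Replace the supremum over $\pi$ by the equal supremum over finite mixtures, that is, over pairs $(U,\sigma)$. The expression is linear in the mixture, so the minimax theorem \cite{Fan53} lets us choose $Q$ after $(U,\sigma)$.

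Given $(U,\sigma)$ and a ladder, construct $z$ as in step 2. Take for $Q$ the mixture of $\Law z$ and the uniform law, with weights $1-\varepsilon$ and $\varepsilon$. Using $Q'=\Law(z|U)$ and (\ref{eq:round}), we get
\[
\E\,e_Q(\pi_U)\le C+\frac{\beta R^2}{Kr}-\frac{\log(1-\varepsilon)}{m_1}.
\]
Optimize the ladder and let $\varepsilon\to0$. This proves (\ref{eq:ind}) for $k+1$. Taking $k=K$ and $h=0$, and applying Theorem \ref{thm:pos}, completes the proof.
\end{proof}

\section{Continuation in the number of replicas}\label{sec:cont}

The replica calculation uses the disorder only through identities such as (\ref{eq:ann}), for finitely many configurations and on the exponential scale. It then predicts $\E Z^a$ for non-integer $a$. For this to be sound, every disorder satisfying the same identities must have the same fractional moments. We prove that this is so for sliced disorder.

Let $\beta<\infty$. Let $\Lambda_L$ be the set of measures $\sum_{i=1}^Lt_i\delta_{\sigma^i}$ with $\sigma^i\in\Sigma$ and $|t_i|\le1$. Let $H=H_1+\dots+H_K$, where the $H_k$ are independent random functions on $\Sigma$. They need not be Gaussian, identically distributed, or linear in $\phi_\sigma$. We say that $H$ \emph{matches $L$ replicas} of $G$ if
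\begin{equation}\label{eq:matchdef}
\left|\log\E e^{\beta H_k(\lambda)}-\frac{\beta^2|\phi_\lambda|^2}{2K}\right|\le\frac{\beta^2R^2}{KL}\qquad\text{for all }k\text{ and all }\lambda\in\Lambda_L .
\end{equation}

\begin{theorem}\label{thm:cont}
For every $\varepsilon>0$ there is $L_0$, depending only on $\varepsilon$, with the following property. If $K,L\ge L_0$ and $H=H_1+\dots+H_K$ matches $L$ replicas of $G$, then
\[
\big|\log\E Z(H)^a-\log\E Z(G)^a\big|\le\varepsilon\beta^2R^2\qquad\text{for all }a\in[0,1].
\]
\end{theorem}

In the rest of this section we rescale so that $\beta=1$, and write $N=R^2$. We first prove a one-sided bound.

\begin{lemma}\label{lem:up}
Let $L\ge2$ and $\eta\ge0$. Let $H_1,\dots,H_K$ be independent, with $K\log\E e^{H_k(\lambda)}\le\frac12|\phi_\lambda|^2+\eta N$ for $\lambda\in\Lambda_L$. Put $\eta'=\eta+2/L$. For $0<a<1$,
\begin{equation}\label{eq:up}
\log\E Z(H)^a\le\log\E Z(G)^a+(\eta'+aK^{-1/2})N .
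\end{equation}
If $\eta'<1$, then also $\E f(H)\le F+(2\sqrt{\eta'}+K^{-1/2})N$.
\end{lemma}

\begin{proof}
We use Maurey's sampling argument \cite{Pis81}. Given $\lambda\ne0$ with $\|\lambda\|_1\le2$, sample $L$ points from $|\lambda|/\|\lambda\|_1$. Give each the mass $\|\lambda\|_1/L$, with the sign of $\lambda$ at that point. This gives a random $\hat\lambda\in\Lambda_L$ with mean $\lambda$ and $\E|\phi_{\hat\lambda}|^2\le|\phi_\lambda|^2+4N/L$. The log-Laplace transform is convex, so the law of each $H_k$ satisfies the hypothesis of Lemma \ref{lem:ann} with $b=1$ and $\rho=\eta'N$.

Let $P$ be the law of $(H_1,\dots,H_K)$, and let $dP'\propto Z(H)^adP$. Under $P'$, with expectation $\E'$, let $\sigma$ be a Gibbs sample for $H$. Let $\cG_k$ be generated by $H_1,\dots,H_k$. The equality cases of (\ref{eq:dv}) and (\ref{eq:gibbs}) give
\[
\frac1a\log\E Z(H)^a=\E'c(\sigma)+\sum_k\E'H_k(\sigma)+S(\sigma|\cG_K)-\frac1aD(P'\|P).
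\]
Apply Theorem \ref{thm:int} under $P'$ on $[a,1]$, with $T=1$, $U_k=H_k$, $\tau=\sigma$ and $y=\phi_\sigma$. Apply Lemma \ref{lem:ann} to the $k$-th ladder, conditionally on $\cG_{k-1}$. By the chain rule, the relative entropies add up to $D(P'\|P)$. With $M_t=\E'[\phi_\sigma|\cF_t]$, we obtain
\[
\frac1a\log\E Z(H)^a\le\Big\{\E'c(\sigma)+\E'\ip{W_1}{\phi_\sigma}+S(\sigma|\cF_1)+\frac a2\int_0^1\E'|M_t|^2dt\Big\}+\frac{\eta'N}a+\frac N{\sqrt K}.
\]
Put $Y=W_1+a\int_0^1M_t\,dt$. By (\ref{eq:gibbs}), the expression in braces is at most $\E'f([Y])-\frac a2\int_0^1\E'|M_t|^2dt$. By (\ref{eq:gir}), $D(\Law Y\|\Law g)\le\frac{a^2}2\int_0^1\E'|M_t|^2dt$. Hence (\ref{eq:dv}) bounds the braces by $a^{-1}\log\E Z(G)^a$. This proves (\ref{eq:up}).

Gaussian concentration gives
\begin{equation}\label{eq:conc}
F\le a^{-1}\log\E Z(G)^a\le F+aN/2 .
\end{equation}
The last claim follows from Jensen's inequality with $a=\sqrt{\eta'}$.
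\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
By continuity, we may take $0<a<1$. Lemma \ref{lem:up} gives the upper bound. For the lower bound, put $b=1-a$ and write
\[
Z(H)^a=\sum_{\sigma_0}e^{c(\sigma_0)}\,e^{H(\sigma_0)-bf(H)} .
\]
Fix $\sigma_0$, put $\phi_0=\phi_{\sigma_0}$, and fix an integer $J\ge2$. It suffices to prove
\begin{equation}\label{eq:goal}
\log\E e^{H(\sigma_0)-bf(H)}\ge\log\E e^{G(\sigma_0)-bf(G)}-(5J^{-1/2}+o(1))N .
\end{equation}
Here and below, $o(1)$ is bounded by a function of $J,K,L$ alone, which tends to zero as $K,L\to\infty$ with $J$ fixed. The free energy now carries a minus sign. We can therefore prove (\ref{eq:goal}) by applying Lemma \ref{lem:up} to tilted, replicated systems.

\step{1) Replicated free energies}
Let $\mathcal C_p$ be the class of functions on $\R^\Sigma$ of the form
\[
\chi(h)=\frac1p\,\E\log\sum_{\boldsymbol\sigma\in\Sigma^p}\exp\Big(\xi(\boldsymbol\sigma)+\sum_{l=1}^ph(\sigma^l)\Big),
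\]
where $\xi$ is an integrable random function on $\Sigma^p$. Thus $f\in\mathcal C_1$. The map $v\mapsto\chi(h+[v])$ is convex. Its gradient is the expected Gibbs mean of $p^{-1}\sum_l\phi_{\sigma^l}$, so it is $\sqrt N$-Lipschitz. For $s>0$, define
\begin{equation}\label{eq:M}
\bar\chi(h)=\E\chi(h+[s\phi_0+\sqrt s\,g]),\qquad \mathcal M_s\chi(h)=\min_{v\in\R^d}\Big\{\bar\chi(h-[sbv])+\frac{sb}2|v|^2\Big\}.
\end{equation}
We have $\bar\chi\in\mathcal C_p$. The minimizer $v$ equals the expected Gibbs mean for $\bar\chi$ at $h-[sbv]$. In particular, it lies in the convex hull of the $\phi_\sigma$.

We claim that there is $\chi'\in\mathcal C_{pJ}$ with
\begin{equation}\label{eq:sand}
\chi'\le\mathcal M_s\chi\le\chi'+\frac{sN}{2J}.
\end{equation}
To define it, take $J$ independent copies of the system defining $\bar\chi$. Let $\bar\phi$ be the mean of all $pJ$ vectors, and add $-\frac12pJsb|\bar\phi|^2$ to the exponent. Completing the square gives, for every $v$,
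\[
\chi'(h)=\bar\chi(h-[sbv])+\frac{sb}2|v|^2+\frac1{pJ}\,\E\log\mathsf{Av}\,e^{-pJsb|\bar\phi-v|^2/2},
\]
where $\mathsf{Av}$ is the product Gibbs average at $h-[sbv]$. The last term is nonpositive. By Jensen's inequality it is at least $-\frac{sb}2\E\,\mathsf{Av}|\bar\phi-v|^2$. At the minimizer, $\bar\phi$ is, under $\E\,\mathsf{Av}$, an average of $J$ independent vectors with mean $v$ and squared norm at most $N$. This proves (\ref{eq:sand}).

Divide the slices into $J$ groups of nearly equal sizes $s_1K,\dots,s_JK$, so that $s_i\le2/J$. Let $\bar H_i$ be the sum of group $i$. Put $\chi_J=f$, and let $\chi_{i-1}$ be the function given by (\ref{eq:sand}) for $\mathcal M_{s_i}\chi_i$. Then $\chi_i\in\mathcal C_p$ with $p=J^{J-i}$.

\step{2) Integrating one group of slices}
We show that, for every $h$,
\begin{equation}\label{eq:one}
\log\E e^{\bar H_i(\sigma_0)-b\chi_i(h+\bar H_i)}\ge\frac{s_i}2|\phi_0|^2-b\chi_{i-1}(h)-s_iN(3J^{-1/2}+o(1)).
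\end{equation}
Write $s=s_i$, and let $v$ be the minimizer for $\mathcal M_s\chi_i(h)$. By sampling, there is an empirical measure $\nu$ of $J$ configurations with $|\phi_\nu-v|^2\le N/J$. Put $\theta=\delta_{\sigma_0}-b\nu\in\Lambda_{J+1}$.

Tilt each slice of the group by $e^{H_k(\theta)}$, and write $\E_\theta$ for the tilted expectation. The slices remain independent. Put $\tilde H_k=H_k-[\phi_\theta]/K$, and let $\tilde H$ be the sum of these over the group. Use (\ref{eq:matchdef}) from above at $\theta+\lambda$ and from below at $\theta$:
\begin{equation}\label{eq:tilt}
K\log\E_\theta e^{\tilde H_k(\lambda)}\le\tfrac12|\phi_\lambda|^2+2N/L,\qquad\lambda\in\Lambda_{L-J-1}.
\end{equation}
Taking $\lambda=-\nu/\sqrt L$ and using Jensen's inequality gives $\E_\theta\tilde H(\nu)\ge-3sN/\sqrt L$.

Next consider the system on $\Sigma^p$ with vectors $\sqrt s\sum_l\phi_{\sigma^l}$ and the $sK$ slices $\sum_l\tilde H_k(\sigma^l)$. By (\ref{eq:tilt}), it satisfies the hypothesis of Lemma \ref{lem:up} with $\lfloor(L-J-1)/p\rfloor$ replicas, $\eta=2/L$, and $sp^2N$ in place of $N$. The lemma is uniform in the external field, so we may apply its last claim conditionally on $\xi$. Since $p\le J^J$, for every $h'$,
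\[
\E_\theta\chi_i(h'+\tilde H)\le\E\chi_i(h'+[\sqrt s\,g])+o(1)sN .
\]
Take $h'=h+s[\phi_\theta]$. Since $\bar H_i(\sigma_0)=\bar H_i(\theta)+b\bar H_i(\nu)$, Jensen's inequality under the tilt bounds the left side of (\ref{eq:one}) from below by
\begin{align*}
&\log\E e^{\bar H_i(\theta)}+b\,\E_\theta\bar H_i(\nu)-b\,\E_\theta\chi_i(h+\bar H_i)\\
&\qquad\ge\frac s2|\phi_\theta|^2+sb\ip{\phi_\theta}{\phi_\nu}-b\bar\chi_i(h-[sb\phi_\nu])-o(1)sN\\
&\qquad=\frac s2|\phi_0|^2-b\Big\{\bar\chi_i(h-[sb\phi_\nu])+\frac{sb}2|\phi_\nu|^2\Big\}-o(1)sN .
\end{align*}
Replacing $\phi_\nu$ by $v$ changes the braces by at most $2sN/\sqrt J$. Now (\ref{eq:sand}) gives (\ref{eq:one}).

Apply (\ref{eq:one}) for $i=J,\dots,1$. The groups are independent, so
\begin{equation}\label{eq:Hside}
\log\E e^{H(\sigma_0)-bf(H)}\ge\tfrac12|\phi_0|^2-b\chi_0(0)-(3J^{-1/2}+o(1))N .
\end{equation}

\step{3) Returning to the Gaussian model}
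For $t\in[0,1]$ and $x\in\R^d$, let
\[
\Phi(t,x)=-\frac1b\log\E\exp\big(-bf([\phi_0+x+\sqrt{1-t}\,g])\big).
\]
A Gaussian shift gives
\begin{equation}\label{eq:Gside}
\log\E e^{G(\sigma_0)-bf(G)}=\tfrac12|\phi_0|^2-b\Phi(0,0).
\end{equation}
The function $\Phi$ has bounded Hessian, satisfies $|\nabla\Phi|^2\le N$, and solves $\partial_t\Phi+\frac12\Delta\Phi=\frac b2|\nabla\Phi|^2$. As in \cite{Leh13}, let $dX_t=dW_t-bv_t\,dt$ with $X_0=0$ and $v_t=\nabla\Phi(t,X_t)$. It\^o's formula shows that $v$ is a martingale and that
\[
\Phi(0,0)=\E f([\phi_0+X_1])+\frac b2\int_0^1\E|v_t|^2dt .
\]
Put $t_i=s_1+\dots+s_i$, and let $\bar v_t=v_{t_{i-1}}$ on $[t_{i-1},t_i)$. The martingale property gives
\[
\E|\bar v_t|^2\le\E|v_t|^2,\qquad\int_0^1\E|v_t-\bar v_t|^2dt\le2N/J .
\]
Use $\chi_{i-1}\le\mathcal M_{s_i}\chi_i$ successively, with $v_{t_{i-1}}$ as the trial vector in (\ref{eq:M}). This gives
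\[
\chi_0(0)\le\E f\Big(\Big[\phi_0+W_1-b\int_0^1\bar v_t\,dt\Big]\Big)+\frac b2\int_0^1\E|\bar v_t|^2dt\le\Phi(0,0)+N\sqrt{2/J}.
\]
Together with (\ref{eq:Hside}) and (\ref{eq:Gside}), this proves (\ref{eq:goal}). Choose $J$ large, and then $L_0$ large.
\end{proof}

\section{Generality of the model}\label{sec:gen}

Consider the bilinear models of \cite{Sto23}, over arbitrary finite sets of unit vectors and with $\beta=\bar\beta\sqrt n$. Theorem \ref{thm:dual} gives $F/\sqrt n$ within $\bar\beta((8\pi K)^{-1/2}+r^{-1})$ for every $n$. Theorem \ref{thm:zero} gives the ground state energy with relative error $AK^{-1/4}$. The constants do not depend on $|\Sigma|$, so spheres and their subsets can be treated through arbitrarily fine nets. The theorems apply equally to multilinear and short-range Gaussian Hamiltonians.

Now let $H$ have $K_n$ independent slices and match $L_n$ replicas of a bilinear model, where $K_n,L_n\to\infty$ arbitrarily slowly. Theorem \ref{thm:cont} and (\ref{eq:conc}) give
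\begin{equation}\label{eq:trick}
\lim_{a\downarrow0}\ \limsup_{n\to\infty}\left|\frac{\log\E Z(H)^a}{a\beta\sqrt n}-\frac F{\sqrt n}\right|=0 .
\end{equation}
The limits are taken in the order used by the replica method. Unlike the Lindeberg method \cite{Cha05}, this needs no independence of the matrix entries within a slice. Unlike the central limit theorem for maxima \cite{CCK13}, it needs no relation between the number of summands and $\log|\Sigma|$. It does need the exponential moment condition (\ref{eq:matchdef}).

The slicing cannot be omitted. Fix $K$, let $\mathcal X=\{\pm n^{-1/2}\}^n$, let $\mathcal Y$ be a single point, and take $c=0$. Put $H_k({\bf x})=\ip{u_k}{{\bf x}}/\sqrt K$. The vectors $u_k$ are independent. Each is standard Gaussian with probability $1/n$, and a vector of independent uniform signs otherwise. Then
\[
n^{-1}e^{|v|^2/2}\le\E e^{\ip{u_k}{v}}\le e^{|v|^2/2}\qquad\text{for all }v .
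\]
So $H$ matches $\lfloor\sqrt n\rfloor$ replicas for large $n$. Let $\zeta$ be a normalized sum of $K$ independent signs. By Jensen's inequality,
\[
\liminf_{n\to\infty}\frac1{an}\log\E Z(H)^a\ge\E\log2\cosh(\bar\beta\zeta).
\]
Since $\E\zeta^4=3-2/K$, the right side exceeds its Gaussian counterpart by $\bar\beta^4/(6K)+O(\bar\beta^6)$. Thus (\ref{eq:trick}) fails for small $\bar\beta$. Lemma \ref{lem:ann} applies to slices made only of signs, so the same computation bounds $(F_K-F)/\sqrt n$ away from zero. No fixed $K$ makes (\ref{eq:FK}) exact for all models.

\section{Conclusion}

Annealed averages and Parisi's hierarchy, applied slice by slice, give the free energy and the expected maximum of every Gaussian Hamiltonian on a finite set. The errors tend to zero with the number of slices, uniformly over models. For sliced disorder, the same annealed averages determine the continuation to replica numbers in $[0,1]$.

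The formulas (\ref{eq:FK}) and (\ref{eq:dual}) are characterizations, and evaluating them in a given model still requires knowledge of its geometry. Corollary \ref{cor:cavity} concerns the disorder as seen from a hierarchy of states; it does not assert that overlaps are ultrametric. Theorem \ref{thm:cont} assumes more than equality of the integer moments $\E Z^k$. We do not know the optimal rates in $K$, $r$ and $L$.

\end{document}
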